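# Block-Switch Walks and the Optimal Mixing Order for Partially Exchangeable Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The representation theorem for partially exchangeable networks (PENs) rests on the fact that block switches connect all sequences with the same initial state and transition counts. We determine, up to a constant factor in the worst case, how fast random block switches explore such a class. For every order $d\ge1$, every alphabet and every sequence with $r\ge1$ repeats among its $d$-grams, we give a walk that contracts relative entropy by the factor $1-1/r$. Each step makes at most one block switch, in which the blocks may overlap in up to $d$ symbols. The walk therefore mixes from any start in $(1+o(1))\,r\log r$ steps. Conversely, there is a sequence on $r+1$ symbols for which every symmetric block-switch rule needs $(\frac14-o(1))\,r\log r$ steps to mix in relative entropy. The upper bound also holds for the Eulerian tours of any directed multigraph. The best earlier bound we know for such a walk is $O(r\log^2 r)$, for in-degrees at most two. For countable alphabets we deduce a stable form of the representation theorem, with a constant that is optimal within a factor $4+o(1)$.

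## 1. Introduction

Wiqvist et al. (2019) introduced PENs to exploit the symmetry of Markovian data. The likelihood of a Markov chain of order $d$ does not change when two blocks with matching ends are exchanged. Their Theorem 1 says that, on a countable alphabet, a function with this invariance can be computed from the first $d$ symbols and a sum over sliding windows. They also mention data augmentation as a way of teaching the symmetry to an unconstrained network.

Both uses of the symmetry lead to quantitative questions. If a function changes little under a random block switch, how close is it to a PEN? How many random switches does augmentation need before the new sequence has forgotten everything that a PEN discards? The difficulty is that the available switches depend on the current sequence, so the problem is not a random walk on a group.

We answer both questions in terms of the number $r\le M-d$ of repeats among the $d$-grams of a sequence of length $M$. Our **main contributions** are:

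- A block-switch walk that contracts relative entropy by $1-1/r$ on every class of sequences, and so mixes in $(1+o(1))\,r\log r$ steps (Theorem 1).
- A stable representation theorem for partially exchangeable models on countable alphabets. The mean squared distance from a function to a PEN is at most $r/2$ times its mean squared change in one step (Corollary 1).
- An example, on $r+1$ symbols, showing that no symmetric rule for choosing block switches improves the relative-entropy mixing time or the stability constant by more than a factor $4+o(1)$ (Theorem 2).

The main new tool is an entropy inequality that carries the log-determinant of a covariance matrix of cycles (Proposition 1). This extra term makes the inequality provable by an elementary induction.

## 2. Partially exchangeable networks

Fix $1\le d<M$ and an alphabet $\mathcal Y$, and put $n=M-d+1$. The *states* of $y\in\mathcal Y^M$ are $v_i=y_{i:(i+d-1)}$ for $1\le i\le n$. Its *windows* are $y_{i:(i+d)}$ for $1\le i<n$. Let $m_v$ be the number of occurrences of the state $v$. The number of *repeats* is
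$$r=r(y)=\sum_{v:\,m_v\ge1}(m_v-1)\le M-d.$$
The *class* $C(y)$ is the finite set of sequences with the same first state and the same multiset of windows as $y$. The numbers $m_v$ and $r$ are constant on a class.

A PEN of order $d$ is a function of the form
$$F(y)=\rho\Big(y_{1:d},\ \sum_{i=1}^{M-d}\phi(y_{i:(i+d)})\Big).\tag{1}$$
Here $\rho$ and $\phi$ are arbitrary functions. If $\mathcal Y$ is countable, the PENs are exactly the functions that are constant on classes. Indeed, with $\phi=(M+1)^{-\iota}$ for an injection $\iota:\mathcal Y^{d+1}\to\mathbb N$, the sum determines the window counts.

**Definition 1 (Block switch).** Let $1\le i<j\le k<l\le n$ satisfy $v_i=v_k$ and $v_j=v_l$. The block switch at $(i,j,k,l)$ maps $y$ to
$$y_{1:(i-1)}\;\,y_{k:(l-1)}\;\,y_{j:(k-1)}\;\,y_{i:(j-1)}\;\,y_{l:M}.$$

This is the switching of Karhumäki et al. (2016). It exchanges the blocks $y_{i:(j+d-1)}$ and $y_{k:(l+d-1)}$, which may overlap in up to $d$ symbols.

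Wiqvist et al. (2019) ask for disjoint blocks, but their theorem needs the overlap. For $d=2$, the sequences $123012401$ and $124012301$ lie in the same class, yet no switch of disjoint blocks changes either of them.

With Definition 1, two sequences are connected by switches if and only if they lie in the same class (Karhumäki et al., 2016, Proposition 3.3). Earlier forms of this fact are due to Diaconis & Freedman (1980) and Pevzner (1995). A model $p(y)$ is therefore *$d$-partially exchangeable* when it is constant on classes. Mixtures of time-homogeneous Markov chains of order $d$ have this property.

### 2.1. Shuffling within a class

Sampling uniformly from $C(y)$ amounts to sampling an Eulerian tour of a directed multigraph. Kandel et al. (1996) gave an exact sampler based on random arborescences. They also proposed a chain that swaps blocks, and left its efficiency unproven.

The closest work to ours is that of Anari (2026). For graphs with $r$ vertices, all of in-degree two, he introduced the *flip–repair walk*, which cuts a tour into two circuits and joins them again. He proved that its spectral gap is at least $2/r$ and that it mixes in $O(r\log^2r)$ steps. To sample tours of general graphs, he replaces each vertex by a network of vertices of degree two and walks on the enlarged graph. A later sampler (arXiv:2612.48814) reaches nearly linear running time, also through enlarged graphs.

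Our walk is a weighted extension of flip–repair that runs on the original graph, whatever its degrees. When the degrees are at most two it is Anari's walk, and our bound removes a logarithmic factor from his. A spectral gap of order $1/r$ alone would only give $O(r^2\log r)$ steps by the standard estimate.

The proof does not use the Pfaffians on which Anari's analysis rests. Its induction by conditioning follows the method of Lu & Yau (1993), which Gao & Quastel (2003) applied to random transpositions. Cryan et al. (2021) contract entropy in one half of a two-stage step for matroid bases, and we do the same here. The log-determinant term is similar in spirit to Dembo's (1990) refinement of the Gaussian logarithmic Sobolev inequality.

## 3. The block-switch walk

### 3.1. Cutting and joining

A *match* is a pair of distinct positions $\{i,k\}$ with $v_i=v_k$. Its *weight* is $1/m_{v_i}$. The weights of all matches add up to $r/2$.

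**Definition 2 (Block-switch walk).** If $r=0$, the walk stays at $y$. Otherwise, one step is as follows:

- *Cut.* Draw a match $i<k$ with probability proportional to its weight.
- *Join.* Among the matches with exactly one position in $\{i+1,\dots,k\}$, draw one with probability proportional to its weight.
- *Switch.* If the two matches coincide, do nothing. If they involve four positions, apply the block switch at these positions, taken in increasing order. If they involve three, use the middle position twice.

In words, we cut out a loop and insert it again at a state that it shares with the rest of the sequence. We write $P$ for the transition matrix and $\mathrm{KL}$ for relative entropy. Logarithms are natural.

**Theorem 1.** *Let $C$ be a class with $r\ge1$ repeats, and let $\mu$ be the uniform law on $C$. Then $P$ is symmetric, and every law $\nu$ on $C$ satisfies*
$$\mathrm{KL}(\nu P\,\|\,\mu)\le\Big(1-\frac1r\Big)\mathrm{KL}(\nu\,\|\,\mu).$$
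*In particular, for every $y\in C$ and $t\ge0$,*
$$\mathrm{KL}\big(P^t(y,\cdot)\,\|\,\mu\big)\le \exp(-t/r)\;r\log(r+1).$$
*If no state occurs more than twice, the factors $1-1/r$ and $\exp(-t/r)$ improve to $1-2/r$ and $\exp(-2t/r)$.*

By Pinsker's inequality, $(1+o(1))\,r\log r$ steps also suffice in total variation. The next two subsections prove the theorem.

### 3.2. From sequences to Eulerian tours

Let $G=(V,E)$ be any connected directed multigraph, with loops allowed, in which each vertex $v$ has $m_v\ge1$ incoming edges and $m_v$ outgoing edges. Denote these sets by $\mathrm{in}(v)$ and $\mathrm{out}(v)$, and put $r=|E|-|V|$.

A *routing* is a permutation $g$ of $E$ that maps $\mathrm{in}(v)$ onto $\mathrm{out}(v)$ for every $v$. Let $\Omega$ be the set of routings with one cycle, called *tours*. Let $\Theta$ be the set of routings with two cycles. Until the end of Section 3.3, $\mu$ is the uniform law on $\Omega$.

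The letter $\tau$ ranges over transpositions $(e\,e')$ of two edges entering the same vertex $v$, and we put $w_\tau=1/m_v$. Thus $\sum_\tau w_\tau=r/2$. We say that $T\in\Theta$ *separates* $\tau$ if $e$ and $e'$ lie in different cycles of $T$. Multiplication by a transposition splits one cycle or merges two, so
$$g\mapsto g\tau=g\circ\tau\quad\text{is a bijection from }\Omega\text{ onto }\{T\in\Theta: T\text{ separates }\tau\}.\tag{2}$$

Let $W(T)$ be the total weight of the transpositions that $T$ separates. It is positive because $G$ is connected. For $r\ge1$, define the cut and join kernels by
$$D(g,g\tau)=\frac{2w_\tau}{r},\qquad J(T,T\tau)=\frac{w_\tau}{W(T)}\quad(T\text{ separates }\tau).$$
Then $\mu D(T)=2W(T)/(r|\Omega|)$, and
$$\mu(g)D(g,T)=\mu D(T)\,J(T,g).\tag{3}$$
Hence $DJ$ is a symmetric kernel on $\Omega$.

Given a sequence $y$, take its distinct states as vertices. Draw an edge $e_i$ from $v_i$ to $v_{i+1}$ for each window, and a closing edge $e_0$ from $v_n$ to $v_1$. Reading a tour from $e_0$ onwards gives a sequence in $C(y)$. Every sequence in $C(y)$ arises from the same number of tours, namely the product of the factorials of the window multiplicities.

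For the tour $g=(e_0\,e_1\cdots e_{n-1})$, the match $i<k$ corresponds to $\tau=(e_{i-1}\,e_{k-1})$. One cycle of $g\tau$ is $(e_i\cdots e_{k-1})$, and its edges enter the positions $i+1,\dots,k$. So the separated transpositions are exactly the matches allowed in the join step. If $\tau'$ is one of them, reading $g\tau\tau'$ gives the sequence prescribed in Definition 2. Thus $P$ is the image of $DJ$.

### 3.3. From circulations to entropy contraction

A *circulation* is a function $u:E\to\mathbb R$ with equal sums over $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for every $v$. Let $Z$ be the space of circulations modulo constants. Its dimension is $(|E|-|V|+1)-1=r$. With $\bar u_v$ the mean of $u$ on $\mathrm{in}(v)$, put
$$|u|^2=\sum_{\tau=(e\,e')}w_\tau\big(u(e)-u(e')\big)^2=\sum_v\sum_{e\in\mathrm{in}(v)}\big(u(e)-\bar u_v\big)^2.\tag{4}$$

This defines a Euclidean norm on $Z$. Indeed, if $|u|=0$, then each $\bar u_v$ is the average of $\bar u$ over the heads of the edges leaving $v$. Since $G$ is strongly connected, the maximum principle makes $u$ constant.

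By counting dimensions, centring on each $\mathrm{in}(v)$ is an isometry from $Z$ onto the space of vectors in $\mathbb R^E$ with zero sum on each $\mathrm{in}(v)$. We identify linear functionals on $Z$ with vectors of $Z$. For $e,e'\in\mathrm{in}(v)$, the functional $\delta_{ee'}(u)=u(e)-u(e')$ corresponds under the isometry to $\mathbf 1_e-\mathbf 1_{e'}$. So these functionals span $Z$, have squared norm $2$ when $e\ne e'$, and are orthogonal when they belong to different vertices.

For $T\in\Theta$, let $u_T\in Z$ be the indicator of one of its two cycles. It is well defined up to sign, and $|u_T|^2=W(T)$. For $c:\Theta\to(0,\infty)$, define an operator on $Z$ by
$$A_c=\frac2{|\Omega|}\sum_{T\in\Theta}c(T)\,u_T\otimes u_T,$$
where $(u\otimes u)z=\langle u,z\rangle u$.

**Lemma 1.** *For $c\equiv1$ we have $A_1=I$. Consequently, every $A_c$ is positive definite.*

*Proof.* By (2), $\langle\delta_{ee'},A_1\delta_{ee'}\rangle=2=|\delta_{ee'}|^2$ for distinct $e,e'\in\mathrm{in}(v)$. Since $\delta_{ee'}-\delta_{ee''}=\delta_{e''e'}$, polarization shows that the bilinear forms of $A_1$ and $I$ agree on functionals belonging to one vertex.

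Now let $\tau=(e\,e')$ and $\tau'=(a\,a')$ belong to different vertices. We must show that
$$\sum_{T\in\Theta}\delta_{ee'}(u_T)\,\delta_{aa'}(u_T)=0.$$
Only routings that separate both transpositions contribute. Suppose that $e$ and $a$ share a cycle of such a $T$. Then $T\tau\tau'$ has the two cycles
$$e\to T(e')\to\dots\to a'\to T(a)\to\dots\to e,$$
$$e'\to T(e)\to\dots\to a\to T(a')\to\dots\to e'.$$
It still separates both transpositions, but now $e$ shares a cycle with $a'$. The other case is symmetric. Hence $T\mapsto T\tau\tau'$ is an involution that reverses the sign of each nonzero term.

Finally, $A_c\succeq(\min c)A_1$. ∎

For a positive semidefinite operator $K$, let $\det'K$ be the product of its nonzero eigenvalues. Empty products equal $1$.

**Lemma 2.** *Let $A$ be positive definite on a Euclidean space, and let $(\nu_s)$ be a finite positive probability vector. For each $s$, let $K_s$ be positive semidefinite, with kernel spanned by a vector $\xi_s\neq0$. Suppose that $\sum_s\nu_sK_s\preceq A$. If $\langle\xi_s,Az\rangle\ne0$ for all $s$, then*
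$$\sum_s\nu_s\log\frac{\det'K_s\,\langle\xi_s,Az\rangle^2}{|\xi_s|^2\,\langle z,Az\rangle}\le\log\det A.$$

*Proof.* Put $R=Az\otimes Az$. For $t>0$, the formula for a rank-one update gives
$$\det(K_s+tR)=t\,{\det}'K_s\,\frac{\langle\xi_s,Az\rangle^2}{|\xi_s|^2},\qquad\det(A+tR)=\big(1+t\langle z,Az\rangle\big)\det A.$$
Since $\log\det$ is concave and increasing, $\sum_s\nu_s\log\det(K_s+tR)\le\log\det(A+tR)$. Subtract $\log t$ and let $t\to\infty$. ∎

We can now prove the central inequality. It allows an arbitrary function $c$, which is what lets us pass it to smaller graphs.

**Proposition 1.** *Let $\nu=f\mu$ be a law on $\Omega$ with $f>0$, and let $c:\Theta\to(0,\infty)$. With $\psi(a,b)=2a\log(a/b)-a+b$,*
$$2\,\mathrm{KL}(\nu\|\mu)\le\log\det A_c+2\sum_\tau w_\tau\Psi_\tau,\qquad\Psi_\tau=\mathbb E_{g\sim\mu}\,\psi\big(f(g),c(g\tau)\big).\tag{5}$$
*If $m_v\le2$ for all $v$, the same holds with $\psi(a,b)=a\log(a/b)$.*

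*Proof.* We use induction on $r$. If $r=0$, there is one tour and both sides vanish. Otherwise, fix a vertex $v$ with $m=m_v\ge2$ and an edge $e\in\mathrm{in}(v)$. We condition on the successor of $e$, and average over $e$ at the end.

For $s\in\mathrm{out}(v)$, put
$$\Omega_s=\{g\in\Omega:g(e)=s\},\qquad\mu_s=\mu(\Omega_s),\qquad\nu_s=\nu(\Omega_s).$$
Let $\xi_s$ be the functional $u\mapsto u(e)-u(s)$. Because circulations balance at $v$,
$$x:=\sum_{s\in\mathrm{out}(v)}\xi_s=\sum_{e'\in\mathrm{in}(v)\setminus\{e\}}\delta_{ee'}.$$
Hence $\langle x,u\rangle=m(u(e)-\bar u_v)$ and $|x|^2=m(m-1)$.

**Step 1: the numbers $\langle\xi_s,A_cx\rangle$.** For $g\in\Omega$ and $e'\in\mathrm{in}(v)\setminus\{e\}$, the cycle of $g\circ(e\,e')$ through $e'$ consists of $g(e),g^2(e),\dots,e'$. Let $\beta_g(e,e')$ be the number of its edges that enter $v$. As $e'$ varies, $\beta_g(e,e')$ takes each of the values $1,\dots,m-1$ once. Also $\beta_g(e,e')+\beta_g(e',e)=m$. Thus the weights $\pi_g(e,e')=2\beta_g(e,e')/(m(m-1))$ satisfy
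$$\sum_{e'\ne e}\pi_g(e,e')=1,\qquad\pi_g(e,e')+\pi_g(e',e)=\frac2{m-1}.\tag{6}$$

Choose $u_T$ to be the indicator of the cycle through $e$. Then $\langle\xi_s,u_T\rangle$ is $1$ if $s$ lies in the other cycle, and $0$ otherwise.

The routings $T$ of the first kind correspond bijectively to the pairs $(g,e')$ with $g\in\Omega_s$ and $e'\in\mathrm{in}(v)\setminus\{e\}$. The correspondence is $e'=T^{-1}(s)$ and $T=g\circ(e\,e')$. For such a routing, $\langle x,u_T\rangle=\beta_g(e,e')$. Therefore
$$\langle\xi_s,A_cx\rangle=|x|^2h_s,\qquad h_s:=\mathbb E_\mu\Big[\mathbf 1_{\Omega_s}(g)\sum_{e'\ne e}\pi_g(e,e')\,c\big(g\circ(e\,e')\big)\Big].\tag{7}$$
Put $h=\sum_sh_s$. Summing (7) over $s$ gives the first identity below. Applying (7) with $c\equiv1$, together with Lemma 1, gives the second:
$$\langle x,A_cx\rangle=|x|^2h,\qquad\langle\xi_s,x\rangle=|x|^2\mu_s.\tag{8}$$
From now on, sums over $s$ are restricted to $\Omega_s\ne\emptyset$. For these $s$ we have $s\neq e$, $\xi_s\ne0$ and $\mu_s,\nu_s,h_s>0$. For all other $s$ we have $h_s=0$.

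**Step 2: the smaller graphs.** Form $G_s$ by deleting $e$ and moving the tail of $s$ to the tail of $e$. The degree of $v$ drops to $m-1$, the other degrees are unchanged, and $r$ drops by one.

Skipping $e$ identifies the routings of $G$ that send $e$ to $s$ with the routings of $G_s$. This identification preserves the number of cycles, so $G_s$ is connected and its tours are $\Omega_s$. It also commutes with multiplication by any $\tau$ that fixes $e$. These $\tau$ are the transpositions of $G_s$. Their weights $w'_\tau$ equal $1/(m-1)$ at $v$ and $w_\tau$ elsewhere.

Apply the induction hypothesis to $G_s$, with the restrictions of $f_s=(\mu_s/\nu_s)f$ and $c_s=(\mu_s/\nu_s)c$. Call the resulting operator $A^{(s)}$. The chain rule for relative entropy and the homogeneity $\psi(\lambda a,\lambda b)=\lambda\psi(a,b)$ give
$$2\,\mathrm{KL}(\nu\|\mu)\le2\sum_s\nu_s\log\frac{\nu_s}{\mu_s}+\sum_s\nu_s\log\det A^{(s)}+2\sum_{\tau:\,\tau(e)=e}w'_\tau\Psi_\tau.\tag{9}$$

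**Step 3: comparing determinants.** Restriction to $E\setminus\{e\}$ identifies the hyperplane $\xi_s^\perp=\{u\in Z:u(e)=u(s)\}$ with the corresponding space for $G_s$. Removing one term from the centred sum of squares at $v$ shows that the norm (4) of $G_s$ is given by
$$|u|_s^2=|u|^2-\frac m{m-1}\big(u(e)-\bar u_v\big)^2=|u|^2-\frac{\langle x,u\rangle^2}{|x|^2}.$$
Let $x_s$ be the orthogonal projection of $x$ onto $\xi_s^\perp$. In an orthonormal basis of $\xi_s^\perp$, this quadratic form has determinant
$$1-\frac{|x_s|^2}{|x|^2}=\frac{\langle\xi_s,x\rangle^2}{|\xi_s|^2|x|^2}=\frac{\mu_s^2|x|^2}{|\xi_s|^2}.$$

Using the inner product of $Z$, define
$$K_s=\frac2{|\Omega_s|}\sum_{T\in\Theta:\,T(e)=s}c_s(T)\,u_T\otimes u_T.$$
The operator $A^{(s)}$ is the same sum, formed on $\xi_s^\perp$ with the inner product of $G_s$. By Lemma 1 for $G_s$, the kernel of $K_s$ is spanned by $\xi_s$. Moreover,
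$$\det A^{(s)}={\det}'K_s\cdot\frac{\mu_s^2|x|^2}{|\xi_s|^2}.$$
The operator $\nu_sK_s$ is the part of $A_c$ that comes from routings with $T(e)=s$. Hence $\sum_s\nu_sK_s\preceq A_c$, and Lemma 2 yields
$$\sum_s\nu_s\log\det A^{(s)}\le\log\det A_c-\sum_s\nu_s\log\frac{\langle\xi_s,A_cz\rangle^2}{\mu_s^2\,|x|^2\,\langle z,A_cz\rangle}.\tag{10}$$

Take $z=x$. By (7) and (8), the last fraction equals $h_s^2/(\mu_s^2h)$. So the first two terms on the right of (9) add up to at most
$$\log\det A_c+2\sum_s\nu_s\log\frac{\nu_s}{h_s}+\log h.\tag{11}$$

**Step 4: averaging over $e$.** By (6), $\nu_s=\mathbb E_\mu[\mathbf 1_{\Omega_s}\sum_{e'}\pi_g(e,e')f(g)]$. Apply the log-sum inequality to this expression and to $h_s$. Also use $\log h\le h-1=\sum_s(h_s-\nu_s)$. Then (9) and (11) give
$$2\,\mathrm{KL}(\nu\|\mu)\le\log\det A_c+\mathbb E_\mu\sum_{e'\ne e}\pi_g(e,e')\,\psi\big(f(g),c(g\circ(e\,e'))\big)+2\sum_{\tau:\,\tau(e)=e}w'_\tau\Psi_\tau.\tag{12}$$

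Average (12) over the $m$ choices of $e$. A transposition away from $v$ keeps the coefficient $2w_\tau$. A transposition at $v$ appears in the middle term for two choices of $e$, and in the last term for the other $m-2$. By (6), its coefficient is, for every $g$,
$$\frac1m\Big(\frac2{m-1}+\frac{2(m-2)}{m-1}\Big)=\frac2m=2w_\tau.$$
This proves (5).

**Degrees at most two.** This property passes to $G_s$, and only the choice of $z$ changes. Here $m=2$ and $|x|^2=2$. Let $\mathrm{out}(v)=\{s,s'\}$. Every $T$ sends $e$ to $s$ or to $s'$, so one of $\xi_s,\xi_{s'}$ vanishes on $u_T$. Thus $\langle\xi_s,A_c\xi_{s'}\rangle=0$, and (7) gives $\langle\xi_s,A_c\xi_s\rangle=2h_s$.

With $z=\sum_s\sqrt{\nu_s/h_s}\;\xi_s$, the fraction in (10) equals $\nu_sh_s/\mu_s^2$. So (11) is replaced by $\log\det A_c+\sum_s\nu_s\log(\nu_s/h_s)$. The log-sum inequality now gives (12) with $\psi(a,b)=a\log(a/b)$, and the averaging is unchanged. ∎

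*Proof of Theorem 1.* Let $\nu=f\mu$ be a positive law on $\Omega$, and choose $c=\nu D/\mu D$. Then
$$\operatorname{tr}A_c=\frac{2}{|\Omega|}\sum_Tc(T)W(T)=r\sum_Tc(T)\,\mu D(T)=r.$$
Since $\dim Z=r$, the arithmetic–geometric mean inequality gives $\log\det A_c\le0$. By the definition of $D$,
$$\sum_\tau w_\tau\mathbb E_\mu\big[c(g\tau)-f(g)\big]=0,$$
$$\sum_\tau w_\tau\mathbb E_\mu\Big[f(g)\log\frac{f(g)}{c(g\tau)}\Big]=\frac r2\Big(\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu D\|\mu D)\Big).$$
Substituting into (5), we obtain
$$\mathrm{KL}(\nu D\,\|\,\mu D)\le\Big(1-\frac1r\Big)\mathrm{KL}(\nu\,\|\,\mu).\tag{13}$$
When all degrees are at most two, the second form of Proposition 1 gives the factor $1-2/r$. By continuity, both bounds hold for every law $\nu$. The kernel $J$ cannot increase relative entropy, so they also hold for the walk $DJ$ on the tours of $G$.

Now lift a law on $C$ to $\Omega$ by spreading its mass uniformly over each fibre. The fibres have equal size, so the relative entropy to the uniform law is unchanged. Projecting back after one step cannot increase it. This proves the contraction for $P$. The symmetry of $P$ follows from that of $DJ$ and the equal fibre sizes.

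Finally, a point mass has relative entropy $\log|C|$, and
$$|C|\le|\Omega|\le\prod_vm_v!\le\prod_vm_v^{m_v-1}\le(r+1)^r.\qquad∎$$

### 3.4. Using the walk for stability and data augmentation

**Corollary 1 (Stable representation).** *Let $\mathcal Y$ be countable, and let $y$ be drawn from a $d$-partially exchangeable model. Let $y'$ be the result of one step of the walk from $y$. For every $F:\mathcal Y^M\to\mathbb R^k$ with $\mathbb E\|F(y)\|^2<\infty$, there is a function $\bar F$ of the form (1) such that*
$$\mathbb E\|F(y)-\bar F(y)\|^2\le\mathbb E\Big[\frac{r(y)}2\,\|F(y)-F(y')\|^2\Big].$$
*On classes in which no state occurs more than twice, $r/2$ can be replaced by $r/4$.*

*Proof.* Let $\bar F(y)$ be the average of $F$ over $C(y)$. Given its class, $y$ is uniform. It therefore suffices to treat one coordinate of $F$ on one class. Classes with $r=0$ are singletons, so assume $r\ge1$.

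Lift $F$ to $\Omega$ and subtract its mean. For $\nu=(1+\varepsilon F)\mu$, (3) gives $\nu D=(1+\varepsilon JF)\,\mu D$. The terms of order $\varepsilon^2$ in (13) then give
$$\langle F,DJF\rangle_\mu=\|JF\|^2_{\mu D}\le(1-1/r)\|F\|_\mu^2.$$
Hence
$$\mathbb E(F(y)-F(y'))^2=2\|F\|_\mu^2-2\langle F,DJF\rangle_\mu\ge\frac2r\|F\|_\mu^2.$$
The last claim follows in the same way from the factor $1-2/r$. ∎

If $F$ is exactly invariant, the right-hand side vanishes. For a model with full support, this recovers the representation theorem for vector-valued functions.

Theorem 1 also applies to augmentation. Let $(\theta,y)$ be a parameter–data pair from a model on a countable alphabet, where $p(y\mid\theta)$ is time-homogeneous Markov of order $d$. Let $y^{(t)}$ be the result of $t$ steps from $y$. Since $P$ is symmetric, $(\theta,y^{(t)})$ has exactly the law of $(\theta,y)$. Suppose that $r\ge1$ and
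$$t\ge r\log\frac{r\log(r+1)}{\varepsilon}.$$
Then, given $(\theta,y)$, the law of $y^{(t)}$ is within relative entropy $\varepsilon$ of a fresh simulation conditioned on the class $C(y)$.

## 4. Lower bounds

We present two examples. The first limits every symmetric way of choosing block switches. The second shows that the constant $r/4$ in Corollary 1 is exact.

### 4.1. A single repeated state

Let $a,b_1,\dots,b_r$ be distinct symbols, write $a^d$ for $d$ copies of $a$, and consider
$$y^\star=a^d\,b_1\,a^d\,b_2\cdots a^d\,b_r\,a^d,\qquad M=(d+1)r+d.$$
The state $a^d$ occurs $r+1$ times and every other state occurs once, so $y^\star$ has $r$ repeats. Its class consists of the $r!$ reorderings of the $b_i$. Let $\mu$ be the uniform law on this class.

A *symmetric block-switch rule* is a symmetric transition matrix $Q$ on the class in which every move is a single block switch or leaves the sequence unchanged. Its probabilities may depend on the whole sequence in any way.

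**Theorem 2.** *Let $d\ge1$ and $r\ge3$, and let $Q$ be any symmetric block-switch rule on $C(y^\star)$.*

1. *For every $t\ge1$,*
$$\mathbb E_{y\sim\mu}\,\mathrm{KL}\big(Q^t(y,\cdot)\,\|\,\mu\big)\ge\Big((r+1)\Big(1-\frac4{r+1}\Big)^t-3\Big)\log2.$$
*For fixed $\gamma<\frac14$ and $t\le\gamma r\log r$, the right-hand side tends to infinity with $r$.*

2. *There is a nonconstant real function $F$ such that, for $y\sim\mu$, $y'\sim Q(y,\cdot)$ and every $\bar F$ of the form (1),*
$$\mathbb E\big(F(y)-\bar F(y)\big)^2\ge\frac{r^2-1}{8r}\;\mathbb E\big(F(y)-F(y')\big)^2.$$

3. *For the walk $P$ of Definition 2, fixed $\gamma<\frac14$ and $t\le\gamma r\log r$, the total variation distance between $P^t(y^\star,\cdot)$ and $\mu$ tends to $1$ as $r\to\infty$.*

*Proof.* Put $m=r+1$. Encode a sequence of the class by an $m$-cycle $g$ on $\{0,\dots,r\}$. Here $g(i)$ is the index of the next symbol $b_j$ after $b_i$, and $0$ marks both ends of the sequence. A block switch changes at most four values of $g$.

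Fix $g_0$, and let $N(g)=\#\{i:g(i)=g_0(i)\}$. Exactly $(m-k-1)!$ cycles agree with $g_0$ on a given set of $k<m$ points. Summing over all sets and using $m/(m-k)\le k+1$, we get
$$\mathbb E_\mu2^N=\sum_{k=0}^{m-1}\frac{m}{k!\,(m-k)}+\frac1{(m-1)!}\le\sum_{k\ge0}\frac{k+1}{k!}+1<8.\tag{14}$$

*Part 1.* Run $Q$ from $g_0\sim\mu$. Let $\alpha_i$ be the probability that the first step changes $g(i)$, so that $\sum_i\alpha_i\le4$. Let $Q_i$ be $Q$ with the entries of all moves that change $g(i)$ set to zero.

Blakley & Roy (1965) proved that $\langle u,S^tu\rangle\ge\langle u,Su\rangle^t$ for every symmetric matrix $S$ and unit vector $u$ with nonnegative entries. Applied to $Q_i$ and the constant unit vector, this gives
$$\Pr\big(g_t(i)=g_0(i)\big)\ge(1-\alpha_i)^t.$$
By convexity, $\mathbb EN(g_t)\ge m(1-4/m)^t$.

The variational formula for relative entropy and (14) give
$$\mathrm{KL}(\nu\|\mu)\ge(\log 2)\,\mathbb E_\nu N-\log\mathbb E_\mu2^N\ge(\mathbb E_\nu N-3)\log2.$$
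Take $\nu=Q^t(g_0,\cdot)$ and average over $g_0$.

*Part 2.* For $i\ne j$, let $F_{ij}=\mathbf 1\{g(i)=j\}$. Each has mean $1/(m-1)$, so
$$\sum_{i\ne j}\operatorname{Var}F_{ij}=\frac{m(m-2)}{m-1}=\frac{r^2-1}{r}.$$
Every move satisfies $\sum_{i\ne j}(F_{ij}(y)-F_{ij}(y'))^2\le8$. Hence some $F_{ij}$ has variance at least $(r^2-1)/(8r)$ times its mean squared change. A function of the form (1) is constant on the class, so its mean squared error is at least this variance.

*Part 3.* We adapt the coupon-collector argument for random transpositions (Diaconis & Shahshahani, 1981). On this class, the cut $\tau$ is a uniform pair of points. The join $\tau'$ takes one uniform point from each of the two resulting cycles. Call a point *touched* if it belongs to $\tau\cup\tau'$.

Given $g$, the law of $(\tau,\tau')$ is invariant under rotation along $g$, and all $m$-cycles are conjugate. So every point is touched with the same probability $\alpha\le4/m$, which does not depend on $g$.

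The cut $\{i,g^\ell(i)\}$ produces cycles of lengths $\ell$ and $m-\ell$. Hence, for $i\ne j$ and every $g$,
$$\Pr(\tau=\{i,j\})=\frac2{m(m-1)},\qquad\Pr(\tau'=\{i,j\})\le\frac1{m-1}\sum_{\ell=1}^{m-1}\frac1{\ell(m-\ell)},$$
$$\Pr(i\in\tau,\ j\in\tau')\le\frac2{m(m-1)}\sum_{\ell=1}^{m-1}\Big(\frac1\ell+\frac1{m-\ell}\Big).$$
So two given points are touched in the same step with probability at most $\eta=O(m^{-2}\log m)$.

Let $U$ count the points that are untouched during the first $t\le\gamma r\log r$ steps. Then $\mathbb EU=m(1-\alpha)^t\to\infty$. Since $t\eta\to0$, two given points are both untouched with probability at most
$$(1-2\alpha+\eta)^t\le(1+o(1))(1-\alpha)^{2t}.$$
By Chebyshev's inequality, $U\to\infty$ in probability. Now $N(g_t)\ge U$, while (14) gives $\mu(N\ge k)\le8\cdot2^{-k}$. The claim follows. ∎

### 4.2. States that occur twice

Let $d=1$ and let $r$ be even. Concatenate $r/2$ copies of the word $012032$, written on disjoint alphabets. This is the sequence version of the product example of Anari (2026).

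Within the class, each copy independently reads $012032$ or $032012$. One step selects a given copy with probability $2/r$, and then changes it with probability $\frac12$. Let $F=\pm1$ record the form of the first copy. Under the uniform law,
$$\operatorname{Var}F=1=\frac r4\,\mathbb E\big(F(y)-F(y')\big)^2.$$
So the second bound of Corollary 1 holds with equality.

## 5. Discussion

Over all classes with $r$ repeats, the best symmetric block-switch rule needs between $(\frac14-o(1))\,r\log r$ and $(1+o(1))\,r\log r$ steps to mix in relative entropy in the worst case. For fixed $d$ and an infinite alphabet, this is of order $M\log M$ among sequences of length at most $M$. The best constant in the stable representation theorem lies between $(r^2-1)/(8r)$ and $r/2$. We have not closed either factor of four.

The upper bounds hold for every alphabet, but the example of Theorem 2 uses an alphabet that grows with $r$. We do not prove an $r\log r$ lower bound for a fixed alphabet. Our bounds count switches, and we make no claim about running time compared with the samplers of Section 2.1.

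Finally, the walk needs repeated states. For data with a joint density, $r=0$ almost surely and no exact switch is available. The problem of augmenting continuous Markovian data, raised by Wiqvist et al. (2019), is therefore not settled here. One can run the walk on quantized states, but the bias this introduces needs a separate analysis.
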